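# Nested Perspective Envelopes for Bilinear Terms with a Common Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $n$ and arbitrary finite bounds, we describe the convex hull of

$$\{(x,y,z)\in[x^l,x^u]\times[y^l,y^u]\times\mathbb R^n \mid x_i\le y,\ z_i\ge x_iy,\ i=1,\dots,n\}$$

without auxiliary variables. The case $n=1$ is Hijazi's perspective envelope. The description consists of bounds and $n+1$ convex inequalities built from nested perspective terms, and it can be separated in $O(n^2)$ operations. It extends to constraints $x_i\le h_i(y)$ with $h_i$ Lipschitz, concave and nondecreasing. A second recursion treats $z_i\le x_iy$ under $x_i\le y$. For the equations $z_i=x_iy$, with each pair $(x_i,y)$ in its own convex polygon, we obtain the hull using three auxiliary variables per interval between consecutive vertex values of $y$. On the unit box, the joint lower bound can exceed the termwise perspective bound by a factor arbitrarily close to $n$.

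**Keywords** Bilinear Programming · Simultaneous Convexification · Perspective Function · Dominance Constraints · Global Optimization

## 1 Introduction

In many nonconvex models, one variable multiplies several others: a concentration multiplies flows, or a price multiplies quantities. Solvers usually relax each product with the McCormick inequalities [16], which give its convex hull on a rectangle [1]. Hijazi [10] showed that under a dominance constraint $x\le y$, one further perspective inequality gives the hull. On the unit square it reads

$$x^2\le z(1-y+x).\tag{1}$$

On a box, relaxing $x_1y,\dots,x_ny$ separately loses nothing, and the same holds for any products that form a forest [18]. Dominance constraints destroy this property. The question is then how to convexify the products jointly.

**Related Work.** For one product, envelopes are known on special polytopes [20], triangles [14], all convex polygons [15] and, recently, nonconvex polygons [9]. Bounds on the product are treated in [3]. Anstreicher and Burer [2] convexify all quadratic monomials on polytopes of dimension at most three. Santana and Dey [19] handle one quadratic equation on any polytope, with a lifted formulation that can be exponentially large.

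For several products, Davarnia, Richard and Tawarmalani [6] consider the Cartesian product of a polytope and a simplex, so the factors are not linked. Oh and Yang [17] find the facets of a set defined by bounds on products with a common variable. On a box, Dey and Khajavirad [7] (see also [12]) treat a squared variable with $n$ neighbors by a lifted sum of $2^n$ perspective terms.

We extend the main theorem of [10] from one product to any number of products with a common factor. The bounds remain arbitrary, the description remains in the original variables, and concave nondecreasing linking constraints are allowed (Theorem 1). We are not aware of an earlier description of this kind for $n\ge2$. Theorem 2 treats the concave side under dominance constraints. Both theorems require all linking constraints to point in the same direction. Theorem 3 allows arbitrary linear constraints on each pair $(x_i,y)$, at the price of auxiliary variables. Section 3 quantifies the gain and shows that products along a path lead to an NP-hard problem.

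Several ingredients have earlier sources. Describing a point of a joint hull by one measure follows Tawarmalani's inclusion certificates [21]. The planar sets in Lemma 1 are weighted lift zonoids [13]. The search for an extremal measure is inspired by least-element theory [5] and the lattice structure of the convex order [11]. The splitting into intervals in Theorem 3 is disjunctive programming [4].

## 2 The Joint Envelopes

### 2.1 Background on perspective functions

The perspective of a univariate function $\varphi$ is $(r,s)\mapsto r\varphi(s/r)$, for $r>0$. With $\varphi(t)=(1-t)/t$, inequality (1) becomes $x\varphi(z/x)\le1-y$. We will use sums of such terms, in which the arguments of each term are residuals left by the earlier terms.

### 2.2 Notations

Write $a=y^l<b=y^u$ and $v_+=\max\{v,0\}$. Let $\ell_i,h_i$ be Lipschitz functions on $[a,b]$ with $\ell_i<h_i$ on $(a,b)$, and set

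$$\mathcal D=\{(x,y)\in\mathbb R^n\times[a,b]\mid \ell_i(y)\le x_i\le h_i(y),\ i=1,\dots,n\}.$$

The sets $\mathcal S^\ge$, $\mathcal S^\le$ and $\mathcal S^=$ consist of the points $(x,y,z)\in\mathcal D\times\mathbb R^n$ satisfying, respectively, $z_i\ge x_iy$, $z_i\le x_iy$ and $z_i=x_iy$ for all $i$.

The *dominance case* is $\ell_i=x_i^l$ and $h_i(y)=\min\{x_i^u,y\}$. After tightening bounds and removing fixed variables, we may assume $x_i^l\le a$ and $x_i^l<x_i^u\le b$. The case where $x_i\ge y$ for all $i$ follows by changing the signs of $x$ and $y$.

All measures are nonnegative and finitely supported on $[a,b]$. The integration variable is $\eta$, and $\delta_t$ is the unit mass at $t$.

A *demand* is a triple $(w,r,s)$, where $r,s\in\mathbb R$ and the weight $w$ is Lipschitz on $[a,b]$ and positive on $(a,b)$. A measure $\mu$ *covers* it if

$$\int w(\eta)(t-\eta)_+\,d\mu\ \ge\ tr-s\qquad\text{for all }t\in[a,b].\tag{2}$$

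**The sweep.** Given finitely many demands $(w_i,r_i,s_i)$, start with residuals $(\bar r_i,\bar s_i)=(r_i,s_i)$. For $k=1,2,\dots$, do the following.

1. If no index has $\bar r_i>0$ and $\bar s_i<b\bar r_i$, stop.
2. Among such indices, choose $j=j_k$ minimizing $\bar s_j/\bar r_j$. Set
$$t_k=\bar s_j/\bar r_j,\qquad p_k=\bar r_j/w_j(t_k).$$
3. For every $i$, subtract $p_kw_i(t_k)\,(1,t_k)$ from $(\bar r_i,\bar s_i)$.

The sweep *fails* if $s_i<ar_i$ for some $i$, or if step 2 divides by zero. Otherwise, let $N$ be the number of completed rounds, put $t_0=a$ and $t_{N+1}=b$, and define

$$\mu^*=\sum_{k=1}^Np_k\delta_{t_k},\qquad \Phi[c]=\sum_{k=1}^Np_k\,c(t_k)$$

for a function $c$ on $[a,b]$. If the sweep fails, put $\Phi[c]=+\infty$. The $k$th term of $\Phi[c]$ is the perspective of $c/w_{j_k}$ at the current residual.

### 2.3 The Convex Envelope

The products interact only through the distribution of $y$.

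**Lemma 1** *A point $(x,y,z)$ lies in $\operatorname{conv}(\mathcal S^\ge)$ if and only if some probability measure $\mu$ with mean $y$ satisfies*

$$tx_i-z_i\le\int\big[h_i(\eta)(t-\eta)_+-\ell_i(\eta)(\eta-t)_+\big]d\mu\tag{3}$$

*for all $i$ and all $t\in\mathbb R$. For $\operatorname{conv}(\mathcal S^\le)$, replace (3) by*

$$z_i-tx_i\le\int\big[h_i(\eta)(\eta-t)_+-\ell_i(\eta)(t-\eta)_+\big]d\mu.\tag{4}$$

*For $\operatorname{conv}(\mathcal S^=)$, impose both. In each case, these measures are exactly the distributions of $y$ in convex combinations representing the point.*

*Proof* Necessity follows by averaging the corresponding pointwise inequalities. Conversely, let $\mu=\sum_k\pi_k\delta_{\eta_k}$ and consider the compact convex set

$$Z_i=\Big\{\sum_k\pi_k\xi_{ik}(1,\eta_k)\ \Big|\ \ell_i(\eta_k)\le\xi_{ik}\le h_i(\eta_k)\Big\}.$$

The right sides of (3) and (4) are its support function at $(t,-1)$ and $(-t,1)$. The directions $(\pm1,0)$ are limits of either family after scaling. Hence (3) says that $(x_i,z_i)\in Z_i+\{0\}\times\mathbb R_+$, and (4) says that $(x_i,z_i)\in Z_i-\{0\}\times\mathbb R_+$. Together they say that $(x_i,z_i)\in Z_i$.

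Choose the $\xi_{ik}$ separately for each $i$. The points $(\xi_{1k},\dots,\xi_{nk},\eta_k)\in\mathcal D$, with weights $\pi_k$, give the required combination once any slack is added to $z$. □

**Lemma 2** *If the sweep fails, no measure covers all the demands. Otherwise:*

*(i) Each index is chosen at most once, and $a\le t_1\le\dots\le t_N<b$.*

*(ii) The measure $\mu^*$ covers all the demands, and*

$$\sum_{\nu\le k}p_\nu w_{j_k}(t_\nu)(1,t_\nu)=(r_{j_k},s_{j_k}).\tag{5}$$

*In particular, (2) is an equality for $\mu^*$, the index $j_k$ and every $t\in[t_k,t_{k+1}]$.*

*(iii) Suppose $(1,m_0,m_1)$ is one of the demands and $\Phi[b-\eta]\le bm_0-m_1$. Then adding a nonnegative mass at $b$ to $\mu^*$ gives a measure with mass $m_0$ and first moment $m_1$.*

*Proof* If $s_i<ar_i$, then (2) fails at $t=a$. Assume this does not happen.

We claim that after round $k$, all residuals satisfy $\bar s_i\ge t_k\bar r_i$. This holds for $k=0$. If it holds after round $k-1$, then $t_k\ge t_{k-1}$. Before the next update we have $\bar s_i\ge t_k\bar r_i$, by the choice of $t_k$ when $\bar r_i>0$, and by $t_k\ge t_{k-1}$ otherwise. The update leaves $\bar s_i-t_k\bar r_i$ unchanged, which proves the claim. In the same way, $\bar s_i\ge b\bar r_i$ at termination.

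A division by zero requires $t_k=a$ and $w_j(a)=0$. Earlier rounds have then left demand $j$ unchanged, so $r_j>0$ and $s_j=ar_j$. For any measure and $t$ slightly above $a$, the left side of (2) is zero and the right side is positive. Thus no cover exists.

Now suppose the sweep succeeds. The chosen residual becomes $(0,0)$, which is (5). No $\bar r_i$ ever increases, so (i) follows. On $[t_k,t_{k+1}]$, the slack of (2) for $\mu^*$ is $\bar s_i-t\bar r_i$, with residuals taken after round $k$. It is nonnegative at both ends, which gives (ii).

In (iii), condition (2) for $(1,m_0,m_1)$ must be an equality at $t=b$. Comparing slopes just below $b$ shows that $\mu^*$ has mass at most $m_0$. Put the missing mass at $b$. The equality $\int(b-\eta)\,d\mu^*=bm_0-m_1$ then gives the first moment. □

The key step is that one sweep is optimal for a whole class of costs.

**Lemma 3** *Assume one of the following.*

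*(A) All weights are concave and nondecreasing, and $c$ is Lipschitz, convex and nonnegative, with $c(b)=0$.*

*(B) All weights are affine, and $c(\eta)=(b-\eta)^2$.*

*If the sweep succeeds, there are $\beta_k\ge0$ and $\theta_k\in[t_k,t_{k+1}]$ such that*

$$\sum_k\beta_kw_{j_k}(\eta)(\theta_k-\eta)_+\le c(\eta)\ \text{ on }[a,b],\qquad \sum_k\beta_k(\theta_kr_{j_k}-s_{j_k})=\Phi[c].\tag{6}$$

*Whether or not it succeeds,*

$$\Phi[c]=\min\Big\{\int c\,d\mu\ \Big|\ \mu\text{ covers all the demands}\Big\},\tag{7}$$

*with $\min\emptyset=+\infty$. In particular, $\Phi[c]$ is convex in $(r,s)$.*

*Proof* Suppose the sweep succeeds. Starting from $c_N=c$, we construct nonnegative functions $c_k$ vanishing on $[t_{k+1},b]$ such that

$$c_k(\eta)\ge c_{k-1}(\eta)+\beta_kw_{j_k}(\eta)(\theta_k-\eta)_+,\quad\text{with equality outside }(t_k,t_{k+1}).\tag{8}$$

Fix $k$, and write $\tau=t_k$, $\tau'=t_{k+1}$, $w=w_{j_k}$ and $\omega=w(\tau)>0$.

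*Case (A).* We keep each $c_k$ convex and Lipschitz. Let $v=c_k(\tau)$. If $v=0$, then $c_k$ vanishes on $[\tau,b]$, and we take $\beta_k=0$, $\theta_k=\tau$ and $c_{k-1}=c_k$.

Otherwise $\tau<\tau'$. Let $-e$ and $\gamma$ be the right derivatives of $c_k$ and $w$ at $\tau$. Then $\gamma\ge0$, and $e\ge v/(\tau'-\tau)$ by convexity. Set

$$\beta_k=\frac{e\omega+\gamma v}{\omega^2},\qquad \theta_k=\tau+\frac{v\omega}{e\omega+\gamma v}\in(\tau,\tau'].\tag{9}$$

On $[a,\theta_k]$, consider $\psi(\eta)=\beta_kw(\eta)(\theta_k-\eta)$. It is concave, being the product of two nonnegative concave functions of opposite monotonicity. On this interval,

$$\psi(\eta)\le\beta_k\big(\omega+\gamma(\eta-\tau)\big)(\theta_k-\eta)=v-e(\eta-\tau)-\beta_k\gamma(\eta-\tau)^2\le c_k(\eta),$$

with equality at $\tau$. Define $c_{k-1}=c_k-\psi$ on $[a,\tau]$ and $c_{k-1}=0$ on $[\tau,b]$. The first piece is convex, nonnegative and zero at $\tau$. Hence $c_{k-1}$ is convex and Lipschitz, and (8) holds.

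*Case (B).* We keep $c_k=\lambda_k(t_{k+1}-\eta)_+^2$ with $\lambda_k\ge0$. Put $\kappa=w(\tau')/\omega\ge0$ and $\theta_k=(\tau'+\kappa\tau)/(1+\kappa)$. Since $w$ is affine, factoring a difference of squares gives

$$(\tau'-\eta)^2-\kappa^2(\tau-\eta)^2=\frac{(1+\kappa)(\tau'-\tau)}{\omega}\,w(\eta)(\theta_k-\eta).$$

Thus (8) holds with $\lambda_{k-1}=\kappa^2\lambda_k$ and $\beta_k=\lambda_k(1+\kappa)(\tau'-\tau)/\omega$.

In both cases, summing (8) gives the inequality in (6). It is an equality at every $t_k$ with $1\le k\le N$, because $c_0$ vanishes there. Integrating against $\mu^*$ and using Lemma 2(ii) gives the equality in (6).

Integrating the same inequality against any cover $\mu$ now gives $\int c\,d\mu\ge\Phi[c]$. Together with Lemma 2, this proves (7). Convexity follows because (2) is linear in $(\mu,r,s)$. □

These lemmas yield the main theorem.

**Theorem 1** *Suppose each $\ell_i=x_i^l$ is constant and each $h_i$ is Lipschitz, concave and nondecreasing, as in the dominance case. Given $(x,y,z)$, apply the sweep to*

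$$(w_0,r_0,s_0)=(1,1,y),\qquad (w_i,r_i,s_i)=(h_i-x_i^l,\ x_i-x_i^l,\ z_i-x_i^ly),\quad i=1,\dots,n.$$

*Then*

$$\operatorname{conv}(\mathcal S^\ge)=\left\{(x,y,z)\ \middle|\ \begin{array}{l}x\ge x^l\\ \Phi[b-\eta]\le b-y\\ \Phi[h_i(b)-h_i]\le h_i(b)-x_i,\quad i=1,\dots,n\end{array}\right\}.\tag{10}$$

*Every inequality in (10) is convex. One can decide membership, and find a violated valid linear inequality for any point outside the hull, with $O(n^2)$ arithmetic operations, comparisons, and evaluations of the $h_i$ and their right derivatives.*

*Proof* Every probability measure $\mu$ with mean $y$ covers demand $0$, since $(t-\eta)_+\ge t-\eta$. For such a measure, (3) is the inequality in (2) for demand $i$, imposed for all real $t$. Both sides are affine in $t$ on $(-\infty,a]$ and on $[b,\infty)$. Comparing slopes shows that (3) is equivalent to

$$\mu\text{ covers demand }i,\qquad x_i\ge x_i^l,\qquad \int h_i\,d\mu\ge x_i.\tag{11}$$

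Let $(x,y,z)$ lie in the hull, and take $\mu$ from Lemma 1. The costs $b-\eta$ and $h_i(b)-h_i$ satisfy (A), so (7) and (11) give the inequalities in (10).

Conversely, assume these inequalities. The sweep then succeeds. By Lemma 2(iii), adding mass at $b$ turns $\mu^*$ into a probability measure $\bar\mu$ with mean $y$. It covers all the demands, and

$$\int h_i\,d\bar\mu=h_i(b)-\Phi[h_i(b)-h_i]\ge x_i.$$

So (11) holds, and Lemma 1 places the point in the hull. Convexity of each inequality follows from Lemma 3, since $(r,s)$ is affine in $(x,y,z)$.

The sweep has at most $n+1$ rounds of cost $O(n)$, and each $\Phi[c]$ then costs $O(n)$. Suppose the sweep succeeds and an inequality $\Phi[c]\le R$ of (10) is violated. Compute the multipliers (9) backwards. On $[a,t_{k+1})$, the function $c_k$ is $c$ minus the terms already found, so each step costs $O(n)$. With these multipliers fixed,

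$$\sum_k\beta_k(\theta_kr_{j_k}-s_{j_k})\le R$$

is linear in $(x,y,z)$. It is valid by (2), (11) and the first part of (6). It is violated by the second part of (6).

The inequalities $x_i\ge x_i^l$ and $s_i\ge ar_i$ are themselves valid and linear. The remaining case is a failure with $w_j(a)=0$, $r_j>0$ and $s_j=ar_j$. Let $\gamma$ be the right derivative of $w_j$ at $a$. Since $w_j(\eta)\le\gamma(\eta-a)$, condition (2) shows that $\theta r_j-s_j\le\gamma(\theta-a)^2$ is valid for $\theta\in(a,b]$. It is violated when $\gamma(\theta-a)<r_j$. □

Convex functions of $y$, such as $y^2$, can be included with the same sweep.

**Corollary 1** *In Theorem 1, append finitely many variables and constraints $\zeta_\nu\ge g_\nu(y)$, with each $g_\nu$ convex and Lipschitz. The convex hull is given by (10) and*

$$\zeta_\nu\ge g_\nu(b)+\sum_kp_k\big(g_\nu(t_k)-g_\nu(b)\big)\quad\text{for all }\nu.$$

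*Proof* The right side is $\int g_\nu\,d\bar\mu$, so the conditions are sufficient. Any representing measure $\mu$ has the same mass and mean as $\bar\mu$. Applying (7) to $g_\nu$ minus its tangent at $b$ therefore gives $\int g_\nu\,d\mu\ge\int g_\nu\,d\bar\mu$. □

*Remark 1* Take the dominance case with $n=1$, rescaled so that $x^l=0$ and $y^u=1$. Suppose the first round chooses the product, with $t_1=z/x\le x^u$. Then $p_1(1-t_1)=x^2/z-x$. A second round, if there is one, raises the sum to exactly $1-y$. Hence $\Phi[1-\eta]\le1-y$ is the perspective inequality (1) of [10].

### 2.4 The Concave Envelope

For one product, the dominance constraint leaves the McCormick upper bounds exact [10]. This fails for two products. Take $x_1,x_2\in[0,1]$ and $y\in[0,2]$, and consider $(x_1,x_2,y)=(1,\tfrac12,1)$. Every representing combination has $y\equiv1$, so $z_2\le\tfrac12$. The McCormick bounds allow $z_2=1$.

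In the dominance case, let the *nodes* $a=\eta_0<\dots<\eta_K=b$ consist of $a$, $b$ and the bounds $x_i^u$ between them. Define

$$g_{it}(\eta)=(x_i^u-\eta)_+(\eta-t)_+-(x_i^u-x_i^l)(t-\eta)_+,\qquad d_{it}=x_i^u(y-t)+tx_i-z_i.$$

Let $\mathcal R$ be the following list of pairs $(g,d)$, where $i$ ranges over the products and $t$ over the nodes:

$$(b-\eta,\ b-y),\qquad\big((x_i^u-\eta)_+,\ x_i^u-x_i\big),\qquad(g_{it},\ d_{it}).$$

For $k=0,\dots,K-1$, compute

$$q_k=\min\left\{\frac{d-\sum_{\nu<k}q_\nu g(\eta_\nu)}{g(\eta_k)}\ \middle|\ (g,d)\in\mathcal R,\ g(\eta_k)>0\right\},$$

and set $q_K=1-\sum_{k<K}q_k$. These are piecewise affine functions of $(x,y,z)$, computed in $O(n^3)$ operations.

**Theorem 2** *In the dominance case, $\operatorname{conv}(\mathcal S^\le)$ is a polyhedron. It consists of the points with $x\ge x^l$ for which*

$$q\ge0,\qquad\sum_kq_k\eta_k=y,\qquad\sum_kq_kg(\eta_k)\le d\quad\text{for all }(g,d)\in\mathcal R.\tag{12}$$

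*Proof* For a probability measure with mean $y$, inequality (4) reads $\int g_{it}\,d\mu\le d_{it}$. If $t\ge x_i^u$, then $g_{it}$ is concave on $[a,b]$. Otherwise it vanishes to the right of $x_i^u$ and is concave to the left of $x_i^u$. Indeed, when $t>a$, its slope drops at $t$ from $x_i^u-x_i^l$ to $x_i^u-t$.

We may therefore spread each atom of $\mu$ to its two neighboring nodes, preserving the mean, without violating (4). Both sides of (4) are then piecewise affine in $t$, with breaks only at nodes. Their slopes at infinity give the conditions $x_i\ge x_i^l$ and $\int(x_i^u-\eta)_+d\mu\le x_i^u-x_i$. Thus a point lies in the hull exactly when $x\ge x^l$ and *some* probability vector satisfies (12) in place of $q$. This proves polyhedrality and sufficiency.

For necessity, let $\pi$ be the lexicographically largest such vector. Suppose $k<K$ and $\pi_\nu=q_\nu$ for all $\nu<k$. Any $g$ in the list that is positive at $\eta_k$ is nonnegative on $[\eta_k,b]$, so $\pi_k\le q_k$.

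Assume $\pi_k<q_k$. The pair $(b-\eta,b-y)$ shows that there is an index $j$ with $k<j<K$ and $\pi_j>0$. Take the first one. Move a small mass from $\eta_j$ to $\eta_k$ and $\eta_{j+1}$, preserving the mean.

Constraints whose $g$ is concave on $[\eta_k,\eta_{j+1}]$ remain satisfied. Any other $g$ comes from a product with $x_i^u\le\eta_j$ and vanishes on $[\eta_j,b]$. If $g(\eta_k)\le0$, the move does not increase its integral. If $g(\eta_k)>0$, its constraint is slack, because $\pi_k<q_k$ and no mass lies strictly between $\eta_k$ and $\eta_j$.

A small enough move is therefore feasible, contradicting the choice of $\pi$. Hence $\pi=q$. □

### 2.5 The Convex Hull

We now allow arbitrary linear constraints on each pair $(x_i,y)$. This includes every combination of the branches $x_i\le y$ and $x_i\ge y$. For $m=(m_0,m_1,m_2)$, write $m[\alpha_0+\alpha_1\eta+\alpha_2\eta^2]=\sum_\nu\alpha_\nu m_\nu$.

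**Lemma 4** *Consider finitely many demands with affine weights, and let $m\in\mathbb R^3$. Some measure with moments $\int\eta^\nu d\mu=m_\nu$, $\nu=0,1,2$, covers them if and only if*

$$\begin{gathered}m[(\eta-a)(b-\eta)]\ge0,\qquad br_i-s_i\le m[w_i(\eta)(b-\eta)]\quad\text{for all }i,\\ \Phi[(b-\eta)^2]\le m[(b-\eta)^2],\end{gathered}\tag{13}$$

*where the sweep includes the additional demand $(1,m_0,m_1)$.*

*Proof* A measure with these moments covers the additional demand. Necessity therefore follows from $(\eta-a)(b-\eta)\ge0$, from (2) at $t=b$, and from (7).

For sufficiency, first assume that the second condition in (13) is strict whenever $w_i(b)=0$. Add the demand $(1,\pi,\pi a)$, with $\pi\ge0$. A measure covers it exactly when $\mu(\{a\})\ge\pi$. Let $\Psi(\pi)$ be the resulting value of $\Phi[(b-\eta)^2]$. By (7),

$$\pi(b-a)^2\le\Psi(\pi)\le\Psi(\pi+\varepsilon)\le\Psi(\pi)+\varepsilon(b-a)^2\qquad(\varepsilon\ge0).$$

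So $\Psi$ is finite, continuous and unbounded, and $\Psi(\pi)=m[(b-\eta)^2]$ for some $\pi$.

Let $\mu^*$ be the corresponding measure, and put $\Delta=\int(b-\eta)\,d\mu^*-m[b-\eta]$. The demand $(1,m_0,m_1)$ gives $\Delta\ge0$. For every affine $w$,

$$\int w(\eta)(b-\eta)\,d\mu^*-m[w(\eta)(b-\eta)]=w(b)\Delta.\tag{14}$$

If $\mu^*$ has no mass outside $a$, then $w=\eta-a$ gives $\Delta\le0$. Otherwise, (5) shows that the last chosen demand $j$ is not $(1,\pi,\pi a)$. It therefore satisfies the second condition in (13), which is an identity for $(1,m_0,m_1)$. Since (2) is tight for $j$ at $t=b$, equation (14) gives $w_j(b)\Delta\le0$. Our strictness assumption excludes $w_j(b)=0$.

In both cases $\Delta=0$. Lemma 2(iii) completes $\mu^*$ to a cover with mass $m_0$ and first moment $m_1$. Its second moment is $m_2$ by the choice of $\pi$.

In general, replace $m$ by $m+\varepsilon(1,a,a^2)$. Conditions (13) persist; for the last one, add $\varepsilon\delta_a$ to an optimal cover and use (7). The required strictness now holds, because $w_i(b)=0$ implies $w_i(a)>0$. The resulting measures have bounded mass and a bounded number of atoms. A subsequence converges, as $\varepsilon\to0$, to the desired measure. □

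Suppose all $\ell_i,h_i$ are affine on each interval $I_k=[\eta_{k-1},\eta_k]$ of a partition $a=\eta_0<\dots<\eta_K=b$. Introduce $m^k\in\mathbb R^3$ for each $I_k$. Using the affine pieces on $I_k$, put

$$L_{ik}=(m^k[\ell_i],\,m^k[\eta\ell_i]),\qquad H_{ik}=(m^k[h_i],\,m^k[\eta h_i]).$$

For each $i$, attach to $I_k$ two demands with weight $h_i-\ell_i$. Their pairs $(r,s)$ are

$$(x_i,z_i)-\sum_{\nu<k}H_{i\nu}-\sum_{\nu\ge k}L_{i\nu}\qquad\text{and}\qquad\sum_{\nu<k}L_{i\nu}+\sum_{\nu\ge k}H_{i\nu}-(x_i,z_i).\tag{15}$$

**Theorem 3** *For piecewise affine $\ell_i,h_i$ as above, $(x,y,z)\in\operatorname{conv}(\mathcal S^=)$ if and only if there are $m^1,\dots,m^K$ such that*

$$\sum_km_0^k=1,\qquad\sum_km_1^k=y,\qquad\sum_km^k[\ell_i]\le x_i\le\sum_km^k[h_i]\quad\text{for all }i,\tag{16}$$

*and conditions (13) hold on each $I_k$, in place of $[a,b]$, for $m^k$ and the $2n$ demands (15). This system is linear apart from one convex inequality per interval.*

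*Proof* Write the measure of Lemma 1 as $\mu=\sum_k\mu_k$, where $\mu_k$ is supported on $I_k$ and has moments $m^k$. The equations in (16) fix its mass and mean.

With $w_i=h_i-\ell_i$, the integrands in (3) and (4) equal

$$\ell_i(\eta)(t-\eta)+w_i(\eta)(t-\eta)_+\qquad\text{and}\qquad h_i(\eta)(\eta-t)+w_i(\eta)(t-\eta)_+.$$

For $t\in I_k$, they are polynomials of degree at most two on every other interval. Substituting the moments shows that (3) and (4) hold for all $t\in I_k$ exactly when $\mu_k$ covers the demands (15) on $I_k$.

Outside $[a,b]$, both sides of (3) and (4) are affine in $t$, and their slopes give the inequalities in (16). Lemma 4 decides, separately for each $k$, whether a suitable $\mu_k$ exists. Convexity follows from Lemma 3(B). □

*Remark 2* If all variables share the same bounds, then $K=1$ for every choice of dominance directions. Only one auxiliary variable remains, namely $m_2$, which stands for $y^2$.

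## 3 Computational Impact

We assess the gain analytically on the domain $0\le x_i\le y\le1$. Take $y=\frac12$, $x=(\frac1{10},\frac12)$ and $z=(\frac1{60},\frac14)$. Each product satisfies (1) with equality. The sweep gives $(t_1,p_1)=(\frac16,\frac35)$ and $(t_2,p_2)=(\frac7{12},\frac{24}{35})$. Thus $\Phi[1-\eta]=\frac{11}{14}>\frac12$, and Theorem 1 cuts off the point.

For $\alpha\ge0$, let $V(x,y)$ be the convex envelope of $y\sum_i\alpha_ix_i$ on this domain. It is the minimum of $\alpha^Tz$ over (10). The termwise bound from [10] is

$$T(x,y)=\sum_i\frac{\alpha_ix_i^2}{1-y+x_i},\qquad\text{with }0/0=0.$$

**Proposition 1** *On this domain, $T\le V\le nT$ for all $\alpha\ge0$. The factor $n$ is best possible.*

*Proof* The first inequality follows from (1). For the second, put $z_i=nx_i^2/(1-y+x_i)$. The sweep succeeds, since $z_i>0$ whenever $x_i>0$. As $x_i\le y$, it suffices to prove $\Phi[1-\eta]\le1-y$.

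If index $0$ is chosen, (5) shows that the residuals become $\bar r_i=x_i-y\le0$. The sweep then stops with $\Phi[1-\eta]=1-y$. Otherwise there are at most $n$ rounds. For $j=j_k$, equation (5) gives $p_kt_k\le x_j$ and $t_k\ge z_j/x_j$. Hence

$$p_k(1-t_k)\le x_j\Big(\frac{x_j}{z_j}-1\Big)=\frac{1-y+x_j}{n}-x_j\le\frac{1-y}{n},$$

and summing proves the bound.

For sharpness, take $y=\frac12$, $x_i=\varepsilon^{n+1-i}$ and $\alpha_i=x_i^{-2}$, with $\varepsilon>0$ small. Then $T\le2n$. Put $\theta_i=4nx_i$ and $\chi(u)=u(1-u)_+$. For any point of the hull above $(x,y)$, inequality (3) at $t=\theta_i$ gives

$$\alpha^Tz\ge4n^2-16n^2\int\sum_i\chi(\eta/\theta_i)\,d\mu.$$

The first index with $\theta_i>\eta$ contributes at most $\frac14$ to the sum, and the later ones contribute at most $\varepsilon,\varepsilon^2,\dots$. The sum vanishes for $\eta\ge4n\varepsilon$. Since $\int(1-\eta)\,d\mu=\frac12$, the mass below $4n\varepsilon$ is at most $1/(2-8n\varepsilon)$. Therefore

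$$V\ge4n^2-\frac{8n^2}{1-4n\varepsilon}\Big(\frac14+\frac{\varepsilon}{1-\varepsilon}\Big),$$

and the right side tends to $2n^2$ as $\varepsilon\to0$. □

Products with a common factor form a star. Unlike the box case, tractability does not extend to all forests, unless P = NP.

**Proposition 2** *Minimizing $\sum_{i<n}\alpha_ix_ix_{i+1}+c^Tx$ subject to $x^l\le x\le x^u$ and $x_1\le\dots\le x_n$ is NP-hard, even when $\alpha\ge0$.*

*Proof* We reduce from Subset Product, which is NP-complete [8]: given integers $A_1,\dots,A_J\ge2$ and $B\ge1$, does some subfamily have product $B$? Cubing all the numbers, we may assume $A_k\ge8$. Put $\rho_k=1/(1+A_k)\le\frac19$.

Take variables $u_k\le v_k\le w_k$ in $[-B,B]$, fix $u_1=-1$ and $w_J=B$, and let

$$F=\sum_{k=1}^J\Big[\big(\tfrac12u_k+(\tfrac12-\rho_k)v_k+\rho_kw_k\big)^2+\rho_k(v_k-u_k)(w_k-v_k)\Big]+\sum_{k<J}(w_k+u_{k+1})^2.$$

All terms are nonnegative. The $k$th bracket vanishes exactly when $v_k=w_k=-u_k$, or when $v_k=u_k$ and $w_k=-A_ku_k$. Hence $\min F=0$ exactly for the yes-instances.

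The terms $u_kw_k$ cancel. The coefficient of $v_k^2$ is $(\frac12-\rho_k)^2-\rho_k>0$, and all other quadratic coefficients are nonnegative. Translate the $k$th triple by $2kB$. This preserves the quadratic coefficients, and the bounds now imply that consecutive triples are ordered.

To remove the squares, replace each variable $\xi$ by consecutive copies $\xi'\le\xi''$ with the same bounds. Use $\xi'$ in linear terms, $\xi'\xi''$ for $\xi^2$, and adjacent copies in the remaining products. Let $M$ bound the absolute values of the partial derivatives of this objective on the box, and add $M\sum(\xi''-\xi')$. Lowering each $\xi''$ to $\xi'$ preserves feasibility and does not increase the objective. The minimum is therefore unchanged, and all data have polynomial size. □

## 4 Conclusion

The perspective envelope of [10] is the one-product case of a recursion that convexifies any number of products with a common factor. Under constraints $x_i\le y$ and arbitrary bounds, both joint envelopes are obtained in the original variables. General linear constraints on each pair $(x_i,y)$ are covered with three auxiliary variables per interval. We leave open whether a comparably simple recursion in the original variables handles mixed dominance directions, and we have not tested the cuts in a solver.
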